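\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Movement in Non-stationary Convex Optimization:\\
Chasing Convex Bodies Has Competitive Ratio $\Theta(d)$ in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-stationary online convex optimization, the learner is compared with an arbitrary sequence of decisions, whose complexity is measured by its path-length. We study guarantees that are linear in the path-length and independent of the horizon $T$. When the learner also pays for its own movement, this is the problem of chasing convex functions and bodies. Its optimal competitive ratio in $d$-dimensional Euclidean space was known to lie between $\Omega(\sqrt d)$ (Friedman and Linial, 1993) and $O(d)$. We close this gap with an $\Omega(d)$ lower bound, which holds even for randomized learners that see each loss before acting. It follows that the optimal ratio is $\Theta(d)$ in \emph{every} $d$-dimensional normed space. For each horizon $T\ge d$, we show that the Euclidean ratio is $\min\{d,\sqrt{d\log T}\}$ up to a factor $O(\sqrt{\log d})$. In contrast, when movement is free, we give a learner with ratio $O(\sqrt{d\log d})$ for all horizons. Both horizon-free rates are attainable from $d+1$ function values per round.
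\end{abstract}

\section{Introduction}\label{sec:intro}

Online convex optimization is a repeated game. In round $t$ the learner picks a point $x_t$ in a convex set $\X\subseteq\R^d$ and pays $f_t(x_t)$, where $f_t$ is a convex loss chosen by the environment. If the environment changes over time, the usual performance measure is the \emph{dynamic regret} \citep{Zin03},
\[
\text{D-Regret}_T(u_1,\dots,u_T)=\sum_{t=1}^T f_t(x_t)-F_T,
\qquad F_T=\sum_{t=1}^T f_t(u_t).
\]
A bound on it is \emph{universal} if it holds for all comparators $u_1,\dots,u_T\in\X$ at once. Throughout, both players start at $x_0=u_0=0$, and their path-lengths are
\[
P_T=\sum_{t=1}^T\norm{u_t-u_{t-1}},\qquad M_T=\sum_{t=1}^T\norm{x_t-x_{t-1}}.
\]
The norm is Euclidean unless stated otherwise.

With full information, the optimal universal bound is $\Theta(\sqrt{T(1+P_T)})$ \citep{ZLZ18}. Our starting point is the work of \citet{ZWZZ19}, who showed that two function values per round give the same rate, up to a factor depending on the dimension. Such bounds can be very pessimistic under persistent drift. Suppose that the losses are nonnegative and that a comparator with zero loss moves by $\delta$ in each round. Then they promise an average loss of order $\sqrt\delta$, while one would hope for order $\delta$. We therefore ask for the smallest $\rho$ such that some learner guarantees, for all losses and comparators,
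\begin{equation}\label{eq:free}
\E\sum_{t=1}^T f_t(x_t)\le \rho\,(F_T+P_T).
\end{equation}
In \eqref{eq:free} only the comparator pays for moving. Charging both players gives
\begin{equation}\label{eq:ratio}
\E\Big[\sum_{t=1}^T f_t(x_t)+M_T\Big]\le \rho\,(F_T+P_T),
\end{equation}
and a learner satisfying \eqref{eq:ratio} is called \emph{$\rho$-competitive}.

If the learner has \emph{lookahead}, meaning that it sees $f_t$ before choosing $x_t$, then \eqref{eq:ratio} is the problem of smoothed online convex optimization, or \emph{convex function chasing}. The special case in which round $t$ simply requires $x_t$ to lie in a convex set $K_t$ is \emph{convex body chasing}. \citet{FL93} introduced that problem and proved $\rho\ge\sqrt d$. The first finite upper bound in all dimensions came in 2019 \citep{BLLS19}. It was soon improved to $O(\min\{d,\sqrt{d\log T}\})$ by \citet{AGGT20} and \citet{Sel20}. To our knowledge the Euclidean lower bound has not been improved, and the gap between $\sqrt d$ and $d$ has remained open. The smaller value is nearly correct both for polynomial horizons and for nested bodies \citep{BKLLS20}.

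\begin{table}[t]
\centering
\caption{The optimal ratio $\rho$ for $T\ge d$. Rows without a horizon refer to guarantees that hold for all $T$. The last row is for $1$-Lipschitz losses without lookahead. Sources for the earlier bounds are given in Section~\ref{sec:related}.}
\label{tab}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{llccc}
\toprule
Criterion & Setting & Known lower bound & Known upper bound & This work\\
\midrule
\eqref{eq:ratio} & Euclidean & $\Omega(\sqrt d)$ & $O(d)$ & $\Omega(d)$\\
\eqref{eq:ratio} & $\ell_p$ & $\Omega(\max\{\sqrt d,d^{1-1/p}\})$ & $O(d)$ & $\Omega(d)$, for every norm\\
\eqref{eq:ratio} & Euclidean, horizon $T$ & $\Omega(\sqrt d)$ & $O(\min\{d,\sqrt{d\log T}\})$ & $\Omega(\min\{d,\sqrt{d\log T/\log d}\})$\\
\midrule
\eqref{eq:free} & Euclidean & $\Omega(\sqrt d)$ & $O(d)$ & $O(\sqrt{d\log d})$\\
\bottomrule
\end{tabular}}
\end{table}

We show that the answer is $\Theta(d)$. The proof is an amplification step which uses two new dimensions to raise the ratio of a hard instance by an additive constant. We repeat the instance many times and tilt each copy slightly, with a random sign, into the new dimensions. An online learner gains almost nothing from the tilts. A comparator that knows the signs can profit from their fluctuations by drifting slowly in the new dimensions. Because it is already moving in the old dimensions, this drift lengthens its path only to second order.

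Table~\ref{tab} compares our results with earlier ones. Our contributions are as follows.
\begin{itemize}
\item We prove an $\Omega(d)$ lower bound for chasing convex bodies and functions in Euclidean space, and deduce that the optimal ratio is $\Theta(d)$ in every normed space.
\item We determine the Euclidean ratio for every horizon $T\ge d$ up to a factor $O(\sqrt{\log d})$.
\item We prove a horizon-free universal dynamic regret bound, which gives \eqref{eq:free} with $\rho=O(\sqrt{d\log d})$. So the linear dependence on $d$ is caused by the learner's own movement.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:free} treats free movement. Section~\ref{sec:lower} presents the lower bound, which is our main result, and Section~\ref{sec:ext} gives matching bounds and extensions. The proofs are in Sections~\ref{sec:pf-upper} and~\ref{sec:pf-lower}, which can be read independently. Section~\ref{sec:concl} concludes.

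\section{Related Work}\label{sec:related}

\subsection{Dynamic Regret}

\citet{Zin03} bounded the universal dynamic regret of gradient descent, and \citet{ZLZ18} obtained the optimal rate without knowledge of $P_T$. \citet{ZWZZ19} combined this approach with the gradient estimators of \citet{FKM05} and \citet{ADX10} to handle bandit feedback. Their one-point rate was improved for known $P_T$ by \citet{Liu25}, and the dimension dependence of their two-point rate was improved by \citet{HJZ25}. \citet{YYZ26} gave two-point bounds in terms of gradient variation.

Bounds without an explicit dependence on $T$ are known under further conditions. For smooth nonnegative losses, \citet{ZZZZ24} obtain bounds in terms of $F_T$ and $P_T$. For comparators that minimize each loss, \citet{YZJY16} obtain a bound linear in the length of the \emph{longest} path through the minimizers. Theorem~\ref{thm:free} below needs no smoothness and applies to the shortest such path.

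\subsection{Switching Costs and Convex Body Chasing}

\citet{FL93} gave a competitive algorithm in the plane, along with their $\sqrt d$ lower bound. For nested bodies, \citet{BKLLS20} achieved the ratio $O(\sqrt{d\log d})$, and they proved the lower bound $\Omega(\max\{\sqrt d,d^{1-1/p}\})$ in $\ell_p^d$. For general bodies, the ratio $2^{O(d)}$ of \citet{BLLS19} was reduced to $O(d)$ by \citet{AGGT20} and \citet{Sel20}, using Steiner points of work functions. Sellke's bound holds in every norm and was known to be tight in $\ell_\infty^d$. Dimension-free ratios are available for restricted losses \citep{CGW18,AGG20}. \citet{ZJLY21} study the competitive ratio together with dynamic regret under switching costs.

Our construction borrows from two sources. Recursions that increase a competitive ratio level by level are standard for metrical task systems \citep{BKRS00}, and \citet{BCR23} drive such a recursion by the fluctuations of a random walk. Those arguments may design the metric space, whereas we must work with convex requests in a given Euclidean space. We also use a device of \citet{ABRT08}: a walk whose steps are orthogonal to its current position has a deterministic norm.

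\section{Dynamic Regret with Free Movement}\label{sec:free}

\subsection{Assumptions}

Let $\B$ be the Euclidean unit ball. Our upper bounds use the following assumptions. The instances in Theorem~\ref{thm:main} satisfy them with $r=R=L=1$.

\begin{assumption}[Domain]\label{ass:dom}
The set $\X$ is closed and convex, and $r\B\subseteq\X\subseteq R\B$ for some $r,R>0$.
\end{assumption}

\begin{assumption}[Losses]\label{ass:loss}
The losses are convex, nonnegative and $L$-Lipschitz on $\X$, and they are fixed before the game starts.
\end{assumption}

\subsection{Algorithm and Regret Bound}

In this section the learner has no lookahead. After playing $x_t$, it observes $f_t(x_t)$ and a subgradient $g_t$ at $x_t$ with $\norm{g_t}\le L$. We describe the algorithm for $L=1$; in general, divide the losses by $L$.

A \emph{hinge} with slope $g\in\B$ is a function $h(x)=\max\{0,a+\ip gx\}$. The feedback determines the hinge
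\begin{equation}\label{eq:hinge}
h_t(x)=\max\{0,\ f_t(x_t)+\ip{g_t}{x-x_t}\},
\end{equation}
which satisfies $h_t\le f_t$ on $\X$ and $h_t(x_t)=f_t(x_t)$. Fix $\varepsilon\in(0,1]$ and set
\[
\Lambda=\sqrt{2\ln\frac{4(d+2)}{\varepsilon}},\qquad
\sigma=\frac1{2(\sqrt d+\Lambda)},\qquad
\eta=\frac{\varepsilon\sigma}{4\Lambda}.
\]
The algorithm maintains the work functions
\[
W_0(x)=\norm x,\qquad W_t(x)=\min_{y\in\X}\big\{W_{t-1}(y)+\eta h_t(y)+\norm{x-y}\big\}.
\]
Let $X_t(v)$ minimize $W_{t-1}(x)-\ip vx$ over $x\in\X$. This minimizer is unique for almost every $v$. Let $V\sim\mathcal N(0,\sigma^2I)$, and put $A_g=\{v:\norm v\le\frac12,\ \ip gv\le\sigma\Lambda\}$. In round $t$, the algorithm plays the point $x_t\in\X$ of least norm such that
\begin{equation}\label{eq:center}
\Big(1-\frac\varepsilon4\Big)h(x_t)\le\E\big[h(X_t(V))\,\mathbf 1\{V\in A_g\}\big]
\quad\text{for every $g\in\B$ and every hinge $h$ with slope $g$.}
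\end{equation}
Lemma~\ref{lem:helly} shows that such a point exists. It is a trimmed version of the mean $\E X_t(V)$, which is a Gaussian form of the functional Steiner point of \citet{Sel20}. We make no claim about computational efficiency.

\begin{theorem}\label{thm:free}
Under Assumptions~\ref{ass:dom} and~\ref{ass:loss}, for every $T$ and all $u_1,\dots,u_T\in\X$,
\[
\textup{D-Regret}_T(u_1,\dots,u_T)\le\varepsilon F_T+\frac{32\Lambda(\sqrt d+\Lambda)}{\varepsilon}\,LP_T.
\]
In particular, for $L=\varepsilon=1$, \eqref{eq:free} holds with $\rho=O(\sqrt{d\log(2d)})$.
\end{theorem}

\begin{remark}
The factor $\sqrt d$ is necessary. For $t\le d$, take $f_t(x)=|\ip{a_t}{x}-d^{-1/2}|$ on $\B$, where $a_t=\pm e_t$ with independent uniform signs. Without lookahead the expected total loss is at least $\sqrt d$. The fixed comparator $d^{-1/2}\sum_ta_t$ has $F_T=0$ and $P_T=1$.
\end{remark}

\section{The Lower Bound with Switching Costs}\label{sec:lower}

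The learner of Section~\ref{sec:free} may move a great deal. Our main theorem shows that this cannot be avoided, even with lookahead.

\begin{theorem}\label{thm:main}
Let $T\ge d\ge2$ and
\[
\rho_0=\frac1{1700}\min\Bigg\{d,\ \sqrt{\frac{d\ln T}{\ln(d+7)}}\Bigg\}.
\]
If $T\ge(d+7)^d$, one may instead take $\rho_0=d/576$. There is a finitely supported distribution over losses $f_t(x)=|\ip{a_t}x-b_t|$, $t\le T$, with $a_t\in\B$ and $b_t\in[0,1]$, such that:
\begin{enumerate}
\item[(i)] every randomized learner with lookahead, playing anywhere in $\R^d$, has
\[
\E\Big[\sum_{t=1}^Tf_t(x_t)+M_T\Big]\ge1;
\]
\item[(ii)] for every outcome there are $u_1,\dots,u_T\in\B$ with $F_T=0$ and $P_T\le1/\rho_0$.
\end{enumerate}
Hence every learner has competitive ratio at least $\rho_0$. The same holds for chasing the convex sets $K_t=\{x\in\B:\ip{a_t}x=b_t\}$.
\end{theorem}

The construction is recursive, and the next definition records what each level must provide.

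\begin{definition}\label{def:hard}
A \emph{$(p,N,C)$-instance} is a random sequence $a_1,\dots,a_N$ in the unit ball of $\R^p$, with finitely many outcomes, that has the following two properties.
\begin{enumerate}
\item[(H1)] For every $x_0\in\R^p$ and every sequence in which $x_t$ is a function of $a_1,\dots,a_t$,
\[
\E\sum_{t=1}^N\ip{a_t}{x_t}\le\E\sum_{t=1}^N\norm{x_t-x_{t-1}}.
\]
\item[(H2)] For every outcome, some curve of length at most $N/C$ starts at $0$, visits the hyperplanes $\{x:\ip{a_t}x=1\}$ in order, and returns to $0$.
\end{enumerate}
\end{definition}

By (H1), an online learner that visits these hyperplanes travels at least $N$ in expectation. This is $C$ times the offline bound in (H2). The first level is the example of \citet{FL93}.

\begin{lemma}\label{lem:base}
For every integer $k\ge1$ there is a $(k,k,\sqrt k/2)$-instance.
\end{lemma}

\paragraph{The amplification step.}
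Take a $(p,N,C)$-instance and an integer $k\ge1$ with $C\ge\sqrt k/2$. Set
\begin{equation}\label{eq:params}
q=\Big\lceil\frac{16C}{\sqrt k}\Big\rceil\ge8,\qquad n=kq^2,\qquad
\beta=\frac1{4\sqrt q},\qquad\alpha=\sqrt{1-\beta^2}.
\end{equation}
Let $\varphi(s)=1-|2s/n-1|$ be the tent function on $[0,n]$, and let $c_i=\int_{i-1}^i\varphi(s)\,ds>0$.

The new instance lives in $\R^p\times\R^{2k}$ and consists of $n$ phases of $N$ rounds each. Split $\R^{2k}$ into $k$ orthogonal planes, and assign the phases to the planes cyclically. Let $I_j$ be the set of the $q^2$ phases assigned to plane $j$. Phase $i\in I_j$ is generated as follows.
\begin{enumerate}
\item By a fixed rule, take a unit vector in plane $j$ that is orthogonal to $\sum_{i'\in I_j,\,i'<i}c_{i'}\theta_{i'}$. Multiply it by a fresh uniform sign, and call the result $\theta_i$.
\item Draw a fresh independent copy $a_{i,1},\dots,a_{i,N}$ of the given instance.
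\item In round $t$ of the phase, reveal
\begin{equation}\label{eq:new}
a'_{i,t}=\Big(\alpha\,a_{i,t},\ \frac\beta N\,\theta_i\Big).
\end{equation}
\end{enumerate}

\begin{proposition}\label{prop:amp}
The sequence \eqref{eq:new} is a $\big(p+2k,\ nN,\ C+\sqrt k/288\big)$-instance.
\end{proposition}

\begin{remark}
Three effects determine the offline length per phase, relative to $N/C$.
\begin{itemize}
\item Each plane receives $q^2$ random tilts. Moving in the direction of their weighted sum saves a fraction of order $1/q$.
\item The factor $\alpha$, which preserves (H1), costs a fraction of order $\beta^2$.
\item The motion in the new coordinates has relative speed $C/(\beta\sqrt k\,q^2)$. It is orthogonal to the old motion, so it costs only the square of this speed.
\end{itemize}
With the choice \eqref{eq:params} the saving dominates. The ratio therefore grows by an amount of order $C/q$, which is of order $\sqrt k$.
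\end{remark}

\section{Matching Bounds and Extensions}\label{sec:ext}

\subsection{The Optimal Ratio in Every Norm}

We use two published results. Neither is needed for Theorems~\ref{thm:free} and~\ref{thm:main}.

\begin{fact}[\citealp{Sel20}; see also \citealp{AGGT20}]\label{fact:sellke}
In every $d$-dimensional normed space there are deterministic learners with lookahead that are $d$-competitive for convex bodies and $(d+1)$-competitive for nonnegative convex functions. In Euclidean space, the ratio $O(\sqrt{d\log T})$ is attainable on sequences of $T\ge2$ requests.
\end{fact}

\begin{fact}[Quotient of subspace theorem, \citealp{Mil85}]\label{fact:milman}
There is a universal constant $c_0$ with the following property. Every $d$-dimensional normed space has subspaces $E'\subseteq E$ such that $E/E'$ has dimension at least $d/2$ and is within Banach--Mazur distance $c_0$ of a Euclidean space.
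\end{fact}

By Fact~\ref{fact:sellke}, Theorem~\ref{thm:main} is tight up to a factor $O(\sqrt{\log d})$ for every $T\ge d$. It is tight up to a constant once $T\ge(d+7)^d$. Fact~\ref{fact:milman} transfers the lower bound to all norms.

\begin{theorem}\label{thm:norms}
There is a universal constant $c>0$ such that, in every $d$-dimensional real normed space, the optimal competitive ratio lies in $[cd,\,d]$ for chasing convex bodies and in $[cd,\,d+1]$ for chasing convex functions. This holds for both deterministic and randomized learners.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} separates general chasing from nested chasing, whose Euclidean ratio is $O(\sqrt{d\log d})$ \citep{BKLLS20}. The theorem also applies when the requests are whole hyperplanes. So the $O(k)$ ratio of \citet{AGG20} for chasing $k$-dimensional affine subspaces is optimal.
\end{remark}

\subsection{Additive Terms and Smooth Losses}

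Neither a sublinear regret term nor smoothness removes the factor $d$.

\begin{corollary}\label{cor:robust}
Let $d\ge2$ and $T_0=(d+7)^d$.
\begin{enumerate}
\item[(a)] Let $0\le\rho<d/576$. For every $T$ and every learner with lookahead, there are nonnegative $1$-Lipschitz convex losses on $\B$ and a comparator in $\B$ such that
\[
\E\Big[\sum_{t=1}^Tf_t(x_t)+M_T\Big]-\rho\,(F_T+P_T)\ge\Big(1-\frac{576\rho}d\Big)\Big\lfloor\frac T{T_0}\Big\rfloor.
\]
\item[(b)] For the $1$-smooth losses $\frac12(\ip{a_t}x-1)^2$ on $\R^d$, with $a_t\in\B$, every learner with lookahead has competitive ratio at least $d/1152$.
\end{enumerate}
\end{corollary}

\subsection{Bandit Feedback}

In the multi-point bandit model \citep{ADX10}, the learner queries several points of $\X$ in each round. It observes their losses and pays the average, which we denote by $\bar f_t$. We measure its movement along the means $x_t$ of the queried points. Since $f_t(x_t)\le\bar f_t$, all our lower bounds apply to this model, including the one-point and two-point cases. With $d+1$ queries the upper bounds carry over as well.

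\begin{theorem}\label{thm:bandit}
Under Assumptions~\ref{ass:dom} and~\ref{ass:loss}, each of the following guarantees is attained, for all comparators, by a learner that observes $d+1$ function values per round and knows neither $F_T$ nor $P_T$:
\begin{align*}
\E\sum_{t=1}^T\bar f_t&\le(1+\varepsilon)F_T+\frac{32\Lambda(\sqrt d+\Lambda)}\varepsilon LP_T+1,\\
\E\Big[\sum_{t=1}^T\bar f_t+M_T\Big]&\le(1+L)(d+1)(F_T+P_T)+1.
\end{align*}
\end{theorem}

\section{Analysis of the Upper Bounds}\label{sec:pf-upper}

\subsection{Proof of Theorem~\ref{thm:free}}

We may assume $L=1$. We first check that the algorithm is well defined.

\begin{lemma}\label{lem:helly}
The points of $\X$ that satisfy \eqref{eq:center} form a nonempty compact convex set.
\end{lemma}

\begin{proof}
Each hinge defines a compact convex subset of $\X$. By Helly's theorem, it suffices to satisfy any $d+1$ of the constraints. Let their slopes be $g^1,\dots,g^{d+1}$, and let $A=\bigcap_iA_{g^i}$.

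By Gaussian concentration, each of the events $\norm V>\sigma(\sqrt d+\Lambda)=\frac12$ and $\ip{g^i}V>\sigma\Lambda$ has probability at most $e^{-\Lambda^2/2}$. Hence
\[
\Pr(V\in A)\ge1-(d+2)e^{-\Lambda^2/2}=1-\varepsilon/4.
\]
Take $x=\E[X_t(V)\mid V\in A]\in\X$. If $h$ is the $i$-th hinge, then Jensen's inequality and $h\ge0$ give
\[
(1-\varepsilon/4)\,h(x)\le\E\big[h(X_t(V))\mathbf 1\{V\in A\}\big]\le\E\big[h(X_t(V))\mathbf 1\{V\in A_{g^i}\}\big].\qedhere
\]
\end{proof}

As in \citet{Sel20}, the potential is an average of the conjugate of the work function:
\[
W_t^*(v)=\min_{x\in\X}\{W_t(x)-\ip vx\},\qquad\Phi_t=\E\big[W^*_t(V)\mathbf 1\{V\in\B\}\big].
\]
Every $W_t$ is $1$-Lipschitz and $h_t\ge0$. Thus $W_t\ge W_{t-1}$, and $\Delta_t:=W_t^*-W_{t-1}^*\ge0$. Also,
\[
W_t(u_t)\le W_{t-1}(u_{t-1})+\norm{u_t-u_{t-1}}+\eta h_t(u_t).
\]
For $v\in\B$ we have $W_0^*(v)=0$ and $W_T^*(v)\le W_T(u_T)+\norm{u_T}$. Since $\norm{u_T}\le P_T$,
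\begin{equation}\label{eq:phi}
\Phi_0=0,\qquad\Phi_T\le\eta\sum_{t=1}^Th_t(u_t)+2P_T.
\end{equation}

We now bound the increase of the potential from below. Write $h_t(x)=\max\{0,a+\ip gx\}$ and take $v\in A_g$. Then $v+\eta g\in\B$, so $\norm{x-y}\ge\ip{v+\eta g}{x-y}$ for all $x,y$. Consequently,
\[
W_t^*(v+\eta g)\ge\min_{y\in\X}\big\{W_{t-1}(y)+\eta h_t(y)-\ip{v+\eta g}y\big\}\ge W^*_{t-1}(v)+\eta a.
\]
Evaluating at $X_t(v)$ gives $W^*_{t-1}(v+\eta g)\le W^*_{t-1}(v)-\eta\ip g{X_t(v)}$. Subtracting, and using $\Delta_t\ge0$, we obtain
\[
\Delta_t(v+\eta g)\ge\eta\,h_t(X_t(v)).
\]
Let $\pi$ be the density of $V$. For $v\in A_g$,
\[
\frac{\pi(v+\eta g)}{\pi(v)}\ge\exp\Big(-\frac{\eta\Lambda}\sigma-\frac{\eta^2}{2\sigma^2}\Big)\ge e^{-\varepsilon/3}.
\]
The last two inequalities and \eqref{eq:center} yield
\[
\Phi_t-\Phi_{t-1}\ge\int_{A_g}\Delta_t(v+\eta g)\,\pi(v+\eta g)\,dv
\ge\eta\,e^{-\varepsilon/3}\Big(1-\frac\varepsilon4\Big)h_t(x_t)\ge\frac{\eta\,h_t(x_t)}{1+\varepsilon}.
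\]
The final step holds because $e^{\varepsilon/3}/(1-\varepsilon/4)$ is convex on $[0,1]$, equals $1$ at $0$, and is less than $2$ at $1$. Summing over $t$ and using \eqref{eq:phi},
\begin{equation}\label{eq:hingeA}
\sum_{t=1}^Th_t(x_t)\le(1+\varepsilon)\sum_{t=1}^Th_t(u_t)+\frac4\eta P_T.
\end{equation}
This holds for every sequence of hinges. For the hinges \eqref{eq:hinge} it gives the theorem, since $4/\eta=32\Lambda(\sqrt d+\Lambda)/\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:bandit}}

In this proof hinges have slopes of norm at most $L$. We use two deterministic procedures, each of which proposes $y_t\in\X$ and then receives a hinge $h_t$. The first is the algorithm of Section~\ref{sec:free}. It satisfies \eqref{eq:hingeA} with $LP_T$ in place of $P_T$.

The second feeds the functions $h_t+L\operatorname{dist}(\cdot,\X)$ to the learner of Fact~\ref{fact:sellke}. Let $w_t$ be that learner's response to the $t$-th function, with $w_0=0$, and let $y_t$ be the projection of $w_{t-1}$ onto $\X$. Then $\norm{y_{t+1}-y_t}\le\norm{w_t-w_{t-1}}$, and
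\[
h_t(y_t)\le h_t(w_t)+L\operatorname{dist}(w_t,\X)+L\norm{w_t-w_{t-1}}.
\]
With $y_0=0$, it follows that
\begin{equation}\label{eq:hingeB}
\sum_{t=1}^T\big(h_t(y_t)+\norm{y_t-y_{t-1}}\big)\le(1+L)(d+1)\Big(\sum_{t=1}^Th_t(u_t)+P_T\Big).
\end{equation}

It remains to build hinges from function values. We use finite differences at a random point, as in \citet{LSV18}. Fix $\kappa\in(0,1)$ and $0<\tau<\kappa r/2$. Draw $\zeta_t$ uniformly from $[-1,1]^d$, and query
\[
z_t=(1-\kappa)y_t+\frac{\kappa r}{2\sqrt d}\zeta_t
\qquad\text{and}\qquad z_t+\tau e_i\quad(i=1,\dots,d).
\]
These points are interior to $\X$ and lie within $2\kappa R$ of $y_t$. Almost surely $f_t$ is differentiable at all of them. By convexity,
\[
0\le\frac{f_t(z_t+\tau e_i)-f_t(z_t)}\tau-\partial_if_t(z_t)\le\partial_if_t(z_t+\tau e_i)-\partial_if_t(z_t).
\]
Given the past and the other coordinates, the $i$-th coordinate of $z_t$ is uniform on an interval of length $\kappa r/\sqrt d$. The integral of the right-hand side over this interval is at most $2L\tau$. Let $g_t$ be the projection of the vector of difference quotients onto $L\B$. Then
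\[
\E\norm{g_t-\nabla f_t(z_t)}\le\frac{2Ld^{3/2}\tau}{\kappa r}.
\]

We feed the procedure the hinge $h_t(x)=\max\{0,f_t(z_t)+\ip{g_t}{x-z_t}\}$. We have
\[
h_t(u_t)\le f_t(u_t)+2R\norm{g_t-\nabla f_t(z_t)},\qquad
\bar f_t\le h_t(y_t)+L(2\kappa R+\tau),\qquad
\norm{x_t-y_t}\le2\kappa R.
\]
Substitute these into \eqref{eq:hingeA} or \eqref{eq:hingeB}. The expected error terms do not depend on the comparator. Their total is at most $1$ when $\kappa$ and $\tau/\kappa$ are small enough in terms of $T,d,L,r,R$ and $\varepsilon$. \qed

\section{Analysis of the Lower Bound}\label{sec:pf-lower}

\subsection{Proof of Lemma~\ref{lem:base}}

Let $a_t=\pm e_t$ for $t\le k$, with independent uniform signs. Since $\E\ip{a_t}{x_{t-1}}=0$, we have $\E\ip{a_t}{x_t}\le\E\norm{x_t-x_{t-1}}$, which gives (H1). The point $\sum_ta_t$ lies on all the hyperplanes. The round trip to it has length $2\sqrt k$, which gives (H2). \qed

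\subsection{Proof of Proposition~\ref{prop:amp}}

The new sequence has finitely many outcomes, and $\norm{a'_{i,t}}^2\le\alpha^2+\beta^2=1$.

\paragraph{Property (H1).}
Consider a sequence as in (H1). Write its point in round $t$ of phase $i$ as $x_{i,t}=(y_{i,t},z_{i,t})\in\R^p\times\R^{2k}$, and let $x_{i,0}$ be its position before the phase begins.

Condition on the earlier phases and on $\theta_i$. Then $y_{i,0}$ is fixed, $y_{i,t}$ is a function of $a_{i,1},\dots,a_{i,t}$, and the $i$-th copy keeps its law. Property (H1) of the given instance therefore implies
\begin{equation}\label{eq:y}
\E\sum_{t=1}^N\ip{a_{i,t}}{y_{i,t}}\le\E\sum_{t=1}^N\norm{y_{i,t}-y_{i,t-1}}.
\end{equation}
The point $z_{i,0}$ is determined by the earlier phases, and $\theta_i$ has mean zero given those phases. Hence $\E\ip{\theta_i}{z_{i,0}}=0$, and
\begin{equation}\label{eq:z}
\E\,\frac1N\sum_{t=1}^N\ip{\theta_i}{z_{i,t}}
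\le\E\max_{t\le N}\norm{z_{i,t}-z_{i,0}}
\le\E\sum_{t=1}^N\norm{z_{i,t}-z_{i,t-1}}.
\end{equation}
Multiply \eqref{eq:y} by $\alpha$ and \eqref{eq:z} by $\beta$, and sum over the phases. Since $\alpha^2+\beta^2=1$, the Cauchy--Schwarz inequality gives
\[
\E\sum_{i,t}\ip{a'_{i,t}}{x_{i,t}}
\le\E\sum_{i,t}\Big(\alpha\norm{y_{i,t}-y_{i,t-1}}+\beta\norm{z_{i,t}-z_{i,t-1}}\Big)
\le\E\sum_{i,t}\norm{x_{i,t}-x_{i,t-1}}.
\]

\paragraph{Property (H2): the direction of drift.}
Fix an outcome, and let $S_j=\sum_{i\in I_j}c_i\theta_i$. Each term is orthogonal to the sum of the preceding ones, and $|I_j|=q^2$. Therefore
\[
\norm{S_j}=\Big(\sum_{i\in I_j}c_i^2\Big)^{1/2}\ge\frac1q\sum_{i\in I_j}c_i>0.
\]
Define $\xi=\frac12\sum_{j=1}^kS_j/\norm{S_j}$. The planes are orthogonal and $\sum_ic_i=n/2$, so
\begin{equation}\label{eq:xi}
\norm\xi=\frac{\sqrt k}2,\qquad|\ip{\theta_i}\xi|\le\frac12,\qquad
\sum_{i=1}^nc_i\ip{\theta_i}\xi=\frac12\sum_{j=1}^k\norm{S_j}\ge\frac n{4q}.
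\end{equation}

\paragraph{Property (H2): the curve.}
Let $\ell=N/C$. Parametrize the closed curve of the $i$-th copy at constant speed on $[i-1,i]$, and concatenate these curves. The result $\gamma:[0,n]\to\R^p$ is $\ell$-Lipschitz and vanishes at the integers. In particular, $\norm{\gamma(s)}\le\ell/2$. For $s\in[i-1,i]$, define
\[
w(s)=1-\varphi(s)\ip{\theta_i}\xi,\qquad
\Gamma(s)=\Big(\frac{w(s)}\alpha\,\gamma(s),\ \frac N\beta\,\varphi(s)\,\xi\Big).
\]
The weight $w$ may jump at the integers, but $\gamma$ vanishes there, so $\Gamma$ is continuous. Also $\Gamma(0)=\Gamma(n)=0$. At the time $s\in[i-1,i]$ when $\gamma$ visits the $t$-th hyperplane of the $i$-th copy,
\[
\ip{a'_{i,t}}{\Gamma(s)}=w(s)\ip{a_{i,t}}{\gamma(s)}+\varphi(s)\ip{\theta_i}\xi=1.
\]
Thus $\Gamma$ visits all the new hyperplanes in order.

\paragraph{Property (H2): the length.}
From \eqref{eq:xi} and $|\varphi'|=2/n$ we get
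\begin{equation}\label{eq:w}
w\ge\frac12,\qquad|w'|\le\frac1n\ \text{ almost everywhere},\qquad
\frac1n\int_0^nw(s)\,ds\le1-\frac1{4q}.
\end{equation}
Hence, almost everywhere, the speeds of the two components of $\Gamma$ are at most
\[
A(s)=\frac\ell\alpha\Big(w(s)+\frac1{2n}\Big)\qquad\text{and}\qquad
B=\frac{N\sqrt k}{\beta n}=\frac{\ell C\sqrt k}{\beta n},
\]
respectively. Since $A(s)\ge\ell/2$,
\[
\norm{\Gamma'(s)}\le\sqrt{A(s)^2+B^2}\le A(s)+\frac{B^2}{2A(s)}\le A(s)+\frac{B^2}\ell.
\]
The parameters \eqref{eq:params} satisfy
\[
\frac{B^2}{\ell^2}=\frac{16C^2}{kq^3}\le\frac1{16q},\qquad
\frac1{2n}\le\frac1{2q^2}\le\frac1{16q},\qquad
\frac1\alpha\le1+\beta^2=1+\frac1{16q}.
\]
Integrating the bound on $\norm{\Gamma'}$ and using \eqref{eq:w}, we find
\[
\frac{\operatorname{length}(\Gamma)}{n\ell}
\le\Big(1+\frac1{16q}\Big)\Big(1-\frac1{4q}+\frac1{16q}\Big)+\frac1{16q}
\le1-\frac1{16q}.
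\]
So $\operatorname{length}(\Gamma)\le nN/C'$, where $C'=C(1+\frac1{16q})$. Finally, $C\ge\sqrt k/2$ implies $q\le16C/\sqrt k+1\le18C/\sqrt k$. Hence $C'\ge C+\sqrt k/288$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:robust}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from Lemma~\ref{lem:base} and apply Proposition~\ref{prop:amp} $m$ times with the same $k$. This gives a $((2m+1)k,N_m,C_m)$-instance with
\[
C_m=\sqrt k\Big(\frac12+\frac m{288}\Big)\ge\frac{(2m+1)\sqrt k}{576}.
\]
The step from $C_j$ to $C_{j+1}$ uses $q=\lceil8+j/18\rceil\le8+j$. Hence
\[
N_m\le k^{m+1}(m+7)^{2m}.
\]
If $(2m+1)k\le d$, appending zero coordinates gives an instance in $\R^d$.

If $T\ge(d+7)^d$, take $k=1$ and $m=\lfloor(d-1)/2\rfloor$. Then $N_m\le(d+7)^d$, and $C_m\ge\frac12+\frac{d-2}{576}\ge\frac d{576}$.

For a general $T\ge d$, take
\[
m=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\ \Big\lfloor\frac{\ln(T/d)}{3\ln(d+7)}\Big\rfloor\Big\},\qquad
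k=\Big\lfloor\frac d{2m+1}\Big\rfloor\ge\frac d{2(2m+1)}.
\]
Then $N_m\le d(d+7)^{3m}\le T$. If the first term attains the minimum, then $2m+1\ge d/2$. Otherwise, $\frac43(2m+1)\ge m+\frac43\ge\frac{\ln T}{3\ln(d+7)}$. In both cases $2m+1\ge\frac14\min\{d,\ln T/\ln(d+7)\}$. Since $576\sqrt8<1700$, we get
\[
C_m\ge\frac1{576}\sqrt{\frac{d(2m+1)}2}\ge\rho_0.
\]

Now write $N=N_m$. Set $b_t=1/N$ for $t\le N$, and set $a_t=0$ and $b_t=0$ for $t>N$. For a deterministic learner with lookahead, (H1) gives
\begin{equation}\label{eq:cost}
\E\Big[\sum_{t=1}^Tf_t(x_t)+M_T\Big]
\ge\E\sum_{t=1}^N\Big(\frac1N-\ip{a_t}{x_t}+\norm{x_t-x_{t-1}}\Big)\ge1.
\end{equation}
For a randomized learner, condition on its random seed. This proves (i).

For (ii), scale the curve in (H2) by $1/N$. The scaled curve is closed, passes through $0$, and has length at most $1/C_m\le2$, so it stays in $\B$. Let $u_t$ be its point on the $t$-th hyperplane for $t\le N$, and let $u_t=u_N$ afterwards. Then $F_T=0$ and $P_T\le1/C_m\le1/\rho_0$.

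A $\rho$-competitive learner has expected cost at most $\rho/\rho_0$ on every outcome, so (i) forces $\rho\ge\rho_0$. A learner that chases the sets $K_t$ has zero loss, so the same bound applies to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
For (a), concatenate $J=\lfloor T/T_0\rfloor$ independent copies of the sequence with $\rho_0=d/576$, and pad with zero losses. Property (H1) allows any starting point, so \eqref{eq:cost} holds for each copy given the earlier ones. The learner's expected cost is thus at least $J$. The scaled curves are closed, so together they give a com\-pa\-rator with $F_T=0$ and $P_T\le576J/d$. Some outcome then satisfies the claim.

For (b), use the instance with $C_m\ge d/576$ without scaling. Since $\frac12(s-1)^2\ge\frac12-s$, property (H1) shows that the learner's expected cost is at least $N/2$. By (H2), the comparator pays at most $576N/d$.
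\end{proof}

\subsection{Proof of Theorem~\ref{thm:norms}}

The upper bounds are Fact~\ref{fact:sellke}. Every competitive ratio is at least $1$, so we may assume $d\ge4$. Denote the given norm by $\norm\cdot_\star$. By Fact~\ref{fact:milman}, there are a subspace $E$, an integer $p\ge d/2$ and a linear surjection $Q:E\to\R^p$ with two properties:
\begin{itemize}
\item $\norm{Qx}\le\norm x_\star$ for every $x\in E$;
\item every $y\in\R^p$ has a preimage $x$ with $\norm x_\star\le c_0\norm y$.
\end{itemize}

Draw $(a_t,b_t)$ from Theorem~\ref{thm:main} in $\R^p$, with $\rho_0=p/576$, and request the compact convex sets
\[
K_t=\big\{x\in E:\ \ip{a_t}{Qx}=b_t,\ \norm x_\star\le576c_0/p\big\}.
\]
Lift the increments of the Euclidean comparator one at a time. This gives a path through these sets of length at most $576c_0/p$.

If a learner visits points $x_t\in K_t$, then the points $Qx_t$ define a Euclidean learner with zero loss and no greater movement. So the expected movement of $(x_t)$ is at least $1$. The ratio for bodies is therefore at least $p/(576c_0)\ge d/(1152c_0)$.

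For functions, take $f_t(x)=2\operatorname{dist}_\star(x,K_t)$. Replacing each $x_t$ by a nearest point of $K_t$ increases the movement by at most $\sum_tf_t(x_t)$. So the same lower bound holds. \qed

\section{Conclusion and Future Work}\label{sec:concl}

We have determined how the dimension enters horizon-free guarantees against moving comparators. When the learner moves for free, the optimal Euclidean ratio is $\sqrt d$ up to a factor $O(\sqrt{\log d})$. When it pays for its movement, the ratio is $\Theta(d)$. This holds for every norm, and it settles the order of the competitive ratio of convex body chasing.

Two questions remain. A factor $\sqrt{\log d}$ separates our bounds, both for a given horizon and for free movement. Also, our bandit upper bounds use $d+1$ queries per round. We do not know whether a horizon-free ratio is possible with the one-point or two-point feedback studied by \citet{ZWZZ19}.

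\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2008)]{ABRT08}
J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari.
Optimal strategies and minimax lower bounds for online convex games. \emph{COLT}, 2008.

\bibitem[Agarwal et~al.(2010)]{ADX10}
A.~Agarwal, O.~Dekel, and L.~Xiao.
Optimal algorithms for online convex optimization with multi-point bandit feedback. \emph{COLT}, 2010.

\bibitem[Argue et~al.(2020a)]{AGGT20}
C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang.
Chasing convex bodies with linear competitive ratio. \emph{SODA}, 2020.

\bibitem[Argue et~al.(2020b)]{AGG20}
C.~J. Argue, A.~Gupta, and G.~Guruganesh.
Dimension-free bounds for chasing convex functions. \emph{COLT}, 2020.

\bibitem[Blum et~al.(2000)]{BKRS00}
A.~Blum, H.~Karloff, Y.~Rabani, and M.~Saks.
A decomposition theorem for task systems and bounds for randomized server problems. \emph{SIAM Journal on Computing}, 30(5), 2000.

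\bibitem[Bubeck et~al.(2019)]{BLLS19}
S.~Bubeck, Y.~T. Lee, Y.~Li, and M.~Sellke.
Competitively chasing convex bodies. \emph{STOC}, 2019.

\bibitem[Bubeck et~al.(2020)]{BKLLS20}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke.
Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.

\bibitem[Bubeck et~al.(2023)]{BCR23}
S.~Bubeck, C.~Coester, and Y.~Rabani.
The randomized $k$-server conjecture is false! \emph{STOC}, 2023.

\bibitem[Chen et~al.(2018)]{CGW18}
N.~Chen, G.~Goel, and A.~Wierman.
Smoothed online convex optimization in high dimensions via online balanced descent. \emph{COLT}, 2018.

\bibitem[Flaxman et~al.(2005)]{FKM05}
A.~Flaxman, A.~T. Kalai, and H.~B. McMahan.
Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.

\bibitem[Friedman and Linial(1993)]{FL93}
J.~Friedman and N.~Linial.
On convex body chasing. \emph{Discrete \& Computational Geometry}, 9:293--321, 1993.

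\bibitem[He et~al.(2025)]{HJZ25}
C.~He, B.~Jiang, and S.~Zhang.
Non-stationary bandit convex optimization: a near-optimal algorithm with two-point feedback. arXiv:2508.04654, 2025.

\bibitem[Lee et~al.(2018)]{LSV18}
Y.~T. Lee, A.~Sidford, and S.~S. Vempala.
Efficient convex optimization with membership oracles. \emph{COLT}, 2018.

\bibitem[Liu et~al.(2025)]{Liu25}
X.~Liu, D.~Baudry, J.~Zimmert, P.~Rebeschini, and A.~Akhavan.
Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.

\bibitem[Milman(1985)]{Mil85}
V.~D. Milman.
Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. \emph{Proceedings of the American Mathematical Society}, 94:445--449, 1985.

\bibitem[Sellke(2020)]{Sel20}
M.~Sellke.
Chasing convex bodies optimally. \emph{SODA}, 2020.

\bibitem[Yang et~al.(2016)]{YZJY16}
T.~Yang, L.~Zhang, R.~Jin, and J.~Yi.
Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. \emph{ICML}, 2016.

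\bibitem[Yu et~al.(2026)]{YYZ26}
H.~Yu, Y.-H. Yan, and P.~Zhao.
Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.

\bibitem[Zhang et~al.(2018)]{ZLZ18}
L.~Zhang, S.~Lu, and Z.-H. Zhou.
Adaptive online learning in dynamic environments. \emph{NeurIPS}, 2018.

\bibitem[Zhang et~al.(2021)]{ZJLY21}
L.~Zhang, W.~Jiang, S.~Lu, and T.~Yang.
Revisiting smoothed online learning. \emph{NeurIPS}, 2021.

\bibitem[Zhao et~al.(2019)]{ZWZZ19}
P.~Zhao, G.~Wang, L.~Zhang, and Z.-H. Zhou.
Bandit convex optimization in non-stationary environments. arXiv:1907.12340, 2019.

\bibitem[Zhao et~al.(2024)]{ZZZZ24}
P.~Zhao, Y.-J. Zhang, L.~Zhang, and Z.-H. Zhou.
Adaptivity and non-stationarity: problem-dependent dynamic regret for online convex optimization. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich.
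Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
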